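# Approximating Dynamic Graphs with Temporal Matrix Polynomials of Near-Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal polynomial graph models a sequence of graphs on $N$ nodes by order-$K$ polynomials of one learned matrix. Its known guarantee assumes that the graph Laplacians commute and that $K=N-1$. This paper determines how the worst-case error depends on the order when the basis ranges over all symmetric matrices and the coefficients are unrestricted. The targets may be any symmetric matrices whose span has dimension at most $r$, where $r\ge2$.

First, at every order $K\ge 1$, the optimal error exceeds the unavoidable joint diagonalization error by at most $(3r/K)^{2/(r-1)}$ times the mean squared norm of the targets. This bound does not involve $N$. For large $N$ it is optimal up to an absolute factor, which tends to $1$ as $r\to\infty$.

Second, the least order at which this excess can always be made arbitrarily small is $(1-1/r)N+O_r(1)$. For $r\le4$ we determine it to within $3$. In particular, two commuting graphs can be approximated to any accuracy at order $\lceil N/2\rceil+1$.

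## 1 Introduction

The dependence among the variables of a multivariate time series changes over time. Liu et al. [11] proposed the Temporal Polynomial Graph Neural Network (TPGNN) to follow these changes. It learns one matrix basis $\mathbf A$ and describes step $t$ by

$$\mathbf W^{(t)}=\sum_{k=0}^K a_k^{(t)}\mathbf A^k. \tag{1}$$

Their main theorem (Theorem 1 of [11], stated formally there as Theorem 3) considers commuting symmetric Laplacians $\mathbf G^{(1)},\dots,\mathbf G^{(T)}$, a symmetric basis with distinct singular values, and the order $K=N-1$. It bounds the mean squared error by $(1-\lambda_{\min})\mathbb E_t\|\mathbf G^{(t)}\|_F^2$, where $\lambda_{\min}$ depends on the eigenvectors of the basis and the targets. The error is zero if the learned basis commutes with the targets.

Two questions remain. 1) What can be guaranteed at a lower order, or without commutativity? The experiments in [11] use $K=2$ on hundreds of nodes, where the theorem does not apply. 2) Is order $N-1$ needed to drive the error to zero? This order comes from Lagrange interpolation at fixed eigenvalues of $\mathbf A$, but a learned basis can move its eigenvalues.

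We answer both questions by treating the coefficients in (1) as a polynomial curve and the eigenvalues of $\mathbf A$ as free parameters on it. The contributions are as follows:

- We prove an error bound for every order $K\ge1$ and all symmetric targets, with no assumption on commutators or operator norms. Its rate is $K^{-2/(r-1)}$, where $r\ge2$ bounds the dimension of the span of the targets. Commuting graph Laplacians on $O(K\log(K+2))$ nodes show that this rate is optimal.
- We lower the order sufficient for arbitrarily accurate approximation of commuting targets from $N-1$ to $(1-1/r)N+O_r(1)$, and prove a matching lower bound. At the same order, noncommuting targets can be approximated as well as at any higher order.

## 2 Related Works

**Polynomial Graph Filters** Sandryhaila and Moura [13] and Segarra et al. [14] describe which operators are polynomials of a given shift matrix. Their order, like that of [11], comes from interpolation at fixed eigenvalues. Romero et al. [12] optimize the shift to shorten the filter for a single projection. We study many targets that share one learned shift.

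**Joint Diagonalization** The least off-diagonal energy of a family equals its squared distance to commuting families; see Bronstein et al. [5]. Filonov and Kachkovskiy [7], and recently Bansil and Kachkovskiy [3], bound this distance for Hermitian matrices in terms of commutators. These results concern the error at unrestricted order. Ours concern the additional error caused by restricting the order.

**Curves through Points** The parameter count behind our lower bound on the order is classical. Höllig and Koch [8] conjectured that it governs local Hermite interpolation of smooth curves. Our problem has arbitrary unordered points, and we make no claim about that conjecture. Degeneration to reducible curves is a standard method for interpolation over $\mathbb C$ [10], and our gluing lemma is an elementary real version of it. Over $\mathbb R$, a parameter count does not ensure a solution. For rational plane curves, existence follows from the positivity of Welschinger invariants [9]. We obtain real polynomial curves in every dimension by extracting suitable subsets of points, in the manner of Erdős and Szekeres [6] and later work on order types [4].

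**Quantization** For bounded spectra, quantization followed by Lagrange interpolation gives the slower rate $K^{-2/r}$. We instead use a random codebook of lines, an idea familiar from beamforming [2]. Our lower bounds use Warren's count of sign patterns [15, 1]. To our knowledge, Theorems 1 and 2 below are new.

## 3 The Framework

### 3.1 Problem Definition

A *family* $G=(\mathbf G^{(1)},\dots,\mathbf G^{(T)})$ consists of real symmetric $N\times N$ matrices. Its *rank* is the dimension of their linear span, so it is at most the number of distinct matrices. Following [11], a *Laplacian* is a matrix $\mathbf D^{-1/2}(\mathbf I+\mathbf B)\mathbf D^{-1/2}$. Here $\mathbf B$ is a symmetric nonnegative weight matrix, with loops allowed, and $\mathbf D$ is the degree matrix of $\mathbf I+\mathbf B$.

We use the error of [11], optimized over all symmetric bases and all real coefficients:

$$\mathcal E_K=\inf_{\mathbf A,\,a}\ \frac1T\sum_{t=1}^T\|\mathbf W^{(t)}-\mathbf G^{(t)}\|_F^2 .$$

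For an orthogonal matrix $\mathbf U$, let $\operatorname{off}(\mathbf U)$ be the average over $t$ of the sum of squared off-diagonal entries of $\mathbf U^\top\mathbf G^{(t)}\mathbf U$. Put

$$J=\min_{\mathbf U}\operatorname{off}(\mathbf U),\qquad V=\frac1T\sum_{t=1}^T\|\mathbf G^{(t)}\|_F^2 .$$

The joint diagonalization error $J$ vanishes exactly when the family commutes.

### 3.2 Represent the Approximation as Curve Fitting

A *curve of degree at most $K$* is a map $\gamma:\mathbb R\to\mathbb R^r$ whose coordinates are real polynomials of degree at most $K$. Define

$$Z_K=\{(\gamma(s_1),\dots,\gamma(s_N)):\ \deg\gamma\le K,\ s_j\in\mathbb R\}\subset(\mathbb R^r)^N .$$

Write $\mathbf A=\mathbf U\operatorname{diag}(s_1,\dots,s_N)\mathbf U^\top$, where $\mathbf U$ has columns $\mathbf u_j$. Set $y_j=(\mathbf u_j^\top\mathbf G^{(t)}\mathbf u_j)_{t\le T}$ and $\gamma(s)=(\sum_k a_k^{(t)}s^k)_{t\le T}$. Separating diagonal and off-diagonal entries, as in Lemma 2 of [11], gives

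$$\frac1T\sum_t\|\mathbf W^{(t)}-\mathbf G^{(t)}\|_F^2=\operatorname{off}(\mathbf U)+\frac1T\sum_{j=1}^N|y_j-\gamma(s_j)|^2. \tag{2}$$

Every linear relation among the targets also holds among the coordinates of each $y_j$. If the rank is at most $r$, the $y_j$ therefore lie in a subspace that embeds isometrically in $\mathbb R^r$. Projecting a curve onto this subspace increases neither its degree nor its distance to the points. Taking $\mathbf U$ optimal and writing $y=(y_1,\dots,y_N)$, we obtain

$$J\le\mathcal E_K\le J+\frac1T\operatorname{dist}(y,Z_K)^2,\qquad \frac1T\sum_j|y_j|^2=V-J. \tag{3}$$

### 3.3 Construction Pipeline

Both upper bounds first fit small groups of points by simple curves and then merge these curves into one. The degree of the merged curve is the sum of the degrees plus an overhead. The overhead is the degree of an auxiliary curve through the directions of the leading coefficients.

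For a fixed order, the pieces are about $K/2$ lines through the origin. For vanishing error, each piece has degree $r-1$ and passes through $r$ points. We choose these groups so that all leading coefficients lie in one plane. The overhead is then at most $2$, however many groups there are.

## 4 Theoretical Properties of Temporal Polynomial Graphs

**The excess error decays at a rate independent of the number of nodes.** All proofs are in Appendix A.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $r\ge2$ and $K\ge1$.*

*(a) Every family of rank at most $r$ satisfies*

$$J\le\mathcal E_K\le J+\Big(\frac{3r}{K}\Big)^{2/(r-1)}(V-J). \tag{4}$$

*(b) If $N\ge2r(K+1)\ln(K+2)$, some commuting family with $T=r$ satisfies*

$$\mathcal E_K\ge r^{-C/r}K^{-2/(r-1)}\,V>0 .$$

*(c) If $N\ge10(K+1)\ln(K+2)$, some commuting family of $T=r$ Laplacians satisfies*

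$$\mathcal E_K\ge c\,K^{-2/(r-1)}\,V>0 .$$

The factor $(3r)^{2/(r-1)}$ is at most $36$ and tends to $1$. Hence the supremum of $(\mathcal E_K-J)/V$, over nonzero families of rank at most $r$ and any size, is $K^{-2/(r-1)}$ up to absolute constants. As $r\to\infty$ it is $(1+o(1))K^{-2/(r-1)}$, uniformly in $K$.

The bound (4) depends on the rank and not on the sequence length. For example, each synthetic dataset in [11] cycles through at most six Laplacians, so (4) applies with $r=6$.

**The excess error vanishes before order $N-1$.** Let $K^*(N,r)$ be the least $K$ such that $\mathcal E_K=J$ for every family of rank at most $r$ on $N$ nodes. Lagrange interpolation, the argument of [11], gives $K^*\le N-1$.

**Theorem 2.** *For each $r\ge2$ there is an integer $\rho_r$, with $\rho_2=2$, $\rho_3=3$ and $\rho_4=5$, such that for all $N\ge2$,*

$$N-\Big\lceil\frac{N-1}{r}\Big\rceil\ \le\ K^*(N,r)\ \le\ N-\Big\lfloor\frac{N-\rho_r}{r}\Big\rfloor+\delta_r, \tag{5}$$

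*where $\delta_r=0$ for even $r$ and $\delta_r=1$ for odd $r$. In addition,*

$$K^*(N,r)\le N-2\Big\lfloor\frac{N}{2r+2}\Big\rfloor. \tag{6}$$

*For $K$ below the left side of (5), some commuting family of $r$ Laplacians has $\mathcal E_K>0$. For $K\ge K^*(N,r)$, every commuting family of $r$ matrices is reproduced exactly by (1), unless its list of joint eigenvalues lies in a fixed null subset of $(\mathbb R^r)^N$.*

For small ranks, (5) reads as follows.

| Rank $r$ | Order in [11] | Necessary order | Sufficient order |
|---|---|---|---|
| 2 | $N-1$ | $\lceil N/2\rceil$ | $\lceil N/2\rceil+1$ |
| 3 | $N-1$ | $\lfloor(2N+1)/3\rfloor$ | $\lceil2N/3\rceil+2$ |
| 4 | $N-1$ | $\lfloor(3N+1)/4\rfloor$ | $\lceil(3N+5)/4\rceil$ |

For $r\ge5$ our $\rho_r$ is a large Ramsey number. The explicit bound (6) avoids it and already improves on $N-1$ when $N\ge2r+2$.

**The lower bounds survive nonsymmetric bases.** Parts (b) and (c) of Theorem 1 lose at most a factor $2$ if $\mathbf A$ may be any real matrix with real eigenvalues. This includes the basis $\operatorname{SoftMax}(\operatorname{ReLU}(\mathbf E\mathbf E^\top))$ of [11], which is similar to a symmetric matrix. The Laplacians in Theorem 2 have positive optimal error even over all real matrices $\mathbf A$.

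**Bounded targets admit bounded filters.** The constructions above use large coefficients. For bounded targets, the classical density of Lissajous curves gives the exponent of Theorem 1, with $r=T$, using fixed bounded filters.

**Proposition 3.** *Suppose all targets have operator norm at most $1$, and let $q\ge1$ be an integer. Let $C_k$ be the Chebyshev polynomial of degree $k$. There is a symmetric $\mathbf A$ of operator norm at most $1$ for which $\mathbf W^{(t)}=C_{q^{t-1}}(\mathbf A)$ has error at most $J+\pi^2N/q^2$. The order is $q^{T-1}$.*

## 5 Conclusion

With a freely learned symmetric basis and targets of rank at most $r$, the worst-case relative excess error is of order $K^{-2/(r-1)}$ on large graphs. It becomes zero at order $(1-1/r)N+O_r(1)$.

**Limitations and future works** These are results about expressive power. They do not show that training finds the optimum, and the upper bounds do not cover a prescribed basis or a low-dimensional softmax parametrization.

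The infimum in $\mathcal E_K$ need not be attained. If $N-1$ distinct joint eigenvalues lie on a line and one lies off it, exact reproduction needs order $N-1$, because some nonzero affine function of the curve must have $N-1$ zeros. It also remains open whether the additive gap in (5) can be bounded independently of $r$.

## A Appendix: Theoretical Analysis

A property holds for *generic* points if it holds outside the zero set of some nonzero polynomial in their coordinates. We write $\kappa_d$ for the volume of the unit ball in $\mathbb R^d$.

### A.1 Lemmas

**Lemma 1.** *Let $G$ commute, with joint eigenvalues $y_1,\dots,y_N\in\mathbb R^T$. Let $\mathbf A$ be a real matrix with eigenvalues $s_1,\dots,s_N\in\mathbb C$, and let $\gamma=(p_1,\dots,p_T)$ be a curve. Then*

$$\sum_t\|p_t(\mathbf A)-\mathbf G^{(t)}\|_F^2\ge\frac12\sum_i\min_j|y_i-\gamma(s_j)|^2 .$$

*For symmetric $\mathbf A$, the factor $\frac12$ can be omitted.*

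*Proof.* Take a Schur basis $\mathbf q_1,\dots,\mathbf q_N$ of $\mathbf A$. In this basis $p_t(\mathbf A)$ is upper triangular with diagonal entries $p_t(s_j)$. The matrix of $\mathbf G^{(t)}$ is Hermitian, so half of its off-diagonal energy lies below the diagonal. Hence

$$\|p_t(\mathbf A)-\mathbf G^{(t)}\|_F^2\ge\frac12\sum_j|(\mathbf G^{(t)}-p_t(s_j))\mathbf q_j|^2 .$$

For symmetric $\mathbf A$, the matrix $p_t(\mathbf A)$ is diagonal, and equality holds without the factor $\frac12$.

Let $\mathbf u_i$ be orthonormal joint eigenvectors of $G$. Then

$$\sum_{t,j}|(\mathbf G^{(t)}-p_t(s_j))\mathbf q_j|^2=\sum_{i,j}|\langle\mathbf u_i,\mathbf q_j\rangle|^2\,|y_i-\gamma(s_j)|^2 .$$

For each $i$, the weights sum to $1$ over $j$. ∎

**Lemma 2 (Gluing).** *For $i=1,\dots,m$, let $\gamma_i$ be a curve of degree at most $d_i$, where $d_i\ge1$, and let $v_i$ be its coefficient of $s^{d_i}$. Let $c_1,\dots,c_m$ be distinct reals, and put $D=\sum_i d_i$ and $\omega_i=\prod_{j\ne i}(c_i-c_j)^{d_j}$. Suppose a curve $b$ of degree at most $\ell$ satisfies*

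$$\omega_i\,b(c_i)=\lambda_iv_i,\qquad\lambda_i\neq0,\qquad\lambda_i>0\ \text{ if } d_i\text{ is even}.$$

*Then for $M>0$ there are curves $\Gamma_M$ of degree at most $D+\ell$ and reals $\varepsilon_i=\varepsilon_i(M)$ such that*

$$\lim_{M\to\infty}\Gamma_M(c_i+\varepsilon_is)=\gamma_i(s)\qquad\text{for all } i \text{ and all } s\in\mathbb R .$$

*The coefficient of $s^{D+\ell}$ in $\Gamma_M$ is $M$ times the coefficient of $s^\ell$ in $b$.*

*Proof.* The sign condition lets us choose real $\varepsilon_i$ with $M\lambda_i\varepsilon_i^{d_i}=1$. By Hermite interpolation, there is a curve $a_M$ of degree less than $D$ whose Taylor coefficients at each $c_i$, of orders $0,\dots,d_i-1$, agree with those of $s\mapsto\gamma_i((s-c_i)/\varepsilon_i)$.

These data have size $O(|\varepsilon_i|^{1-d_i})=o(M)$. The nodes are fixed, so all coefficients of $a_M$ are $o(M)$. Therefore

$$a_M(c_i+\varepsilon_is)=\gamma_i(s)-v_is^{d_i}+o(M)\,|\varepsilon_i|^{d_i}=\gamma_i(s)-v_is^{d_i}+o(1).$$

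Put $\omega(s)=\prod_j(s-c_j)^{d_j}$ and $\Gamma_M=a_M+M\omega b$. At $c_i+\varepsilon_is$, the second summand equals

$$M\varepsilon_i^{d_i}s^{d_i}\big(\omega_ib(c_i)+o(1)\big)=v_is^{d_i}+o(1).$$

Adding the two expansions proves the limit. The last claim holds because $\deg a_M<D$. ∎

**Lemma 3 (Counting).** *Let $R\ge1$, and let $\Omega\subset[-R,R]^r$ have volume $\nu^r$. Let $0<\eta,\varepsilon\le1$, and let $n$ be a positive integer with $\beta:=\frac1r+\frac{K+1}{n}<1$. Suppose*

$$\varepsilon^{1-\beta}<\frac{\nu}{(1+\eta)\sqrt{2\pi e}}\Big(\frac{\beta\eta}{16eR(K+1)}\Big)^{\beta}. \tag{7}$$

*Then there are $y_1,\dots,y_n\in\Omega$ such that $\sum_j\operatorname{dist}(y_j,\gamma(\mathbb R))^2\ge nr\varepsilon^2$ for every curve $\gamma$ of degree at most $K$.*

*Proof.* We use Warren's theorem [15] in the form given in [1]. If $m\ge D$, then $m$ real polynomials of degree at most $k$ in $D$ variables have at most $(8ekm/D)^D$ sign patterns in $\{-,0,+\}^m$.

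Put $L=nr$ and $q=\lceil R/(\eta\varepsilon)\rceil\le2R/(\eta\varepsilon)$. The $L$ coordinates of $z=(\gamma(s_1),\dots,\gamma(s_n))$ are polynomials of degree at most $K+1$ in the nodes and coefficients. There are $D=n+r(K+1)=\beta L$ such variables.

Compare each coordinate with the thresholds $-R+2Rl/q$, for $l=1,\dots,q$. These $Lq$ comparisons have at most $(8e(K+1)q/\beta)^{\beta L}$ outcomes. Each outcome determines a cube of side $2R/q$ containing the nearest point $\bar z$ of $[-R,R]^L$ to $z$.

Suppose $y\in\Omega^n$ and $|y-z|\le\varepsilon\sqrt L$. Then $|y-\bar z|\le\varepsilon\sqrt L$, so $y$ is within $(1+\eta)\varepsilon\sqrt L$ of the center of one of these cubes. Since $\kappa_LL^{L/2}\le(2\pi e)^{L/2}$, all such $y$ lie in a set of volume at most

$$\Big[\Big(\frac{16eR(K+1)}{\beta\eta\varepsilon}\Big)^{\beta}\sqrt{2\pi e}\,(1+\eta)\varepsilon\Big]^L .$$

By (7), this is less than $\nu^L$, the volume of $\Omega^n$. Any remaining $y$ has the required property. ∎

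Call a sequence $p_1,\dots,p_{d+2}\in\mathbb R^d$ an *alternating chain* if there are $x_1,\dots,x_{d+1}>0$ with

$$\sum_{k=1}^{d+1}(-1)^kx_k(p_{k+1}-p_k)=0. \tag{8}$$

**Lemma 4 (Finding a chain).** *For every $r\ge2$ there is $\rho_r\ge r$ such that any $\rho_r$ generic points of $\mathbb R^{r-2}$ contain $r$ points that form an alternating chain in some order. One can take $\rho_2=2$, $\rho_3=3$ and $\rho_4=5$.*

*Proof.* Put $d=r-2$. The case $d=0$ is trivial. For $d=1$, list three points in increasing order.

For $d=2$, five generic points contain a convex quadrilateral [6]. Write the intersection of its diagonals as

$$\alpha P+(1-\alpha)P'=\alpha' Q+(1-\alpha')Q' .$$

By genericity and relabeling, we may assume $0<\alpha,\alpha'<\frac12$. In the order $P,Q',P',Q$, this affine dependence has coefficients $\alpha,\ \alpha'-1,\ 1-\alpha,\ -\alpha'$. Its partial sums $\alpha,\ \alpha+\alpha'-1,\ \alpha'$ alternate in sign, so summation by parts gives (8).

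For general $d$ and $1\le k\le d$, define $\Delta_k$ of a sequence of $k+1$ points as the determinant of its $k$ consecutive differences, restricted to the first $k$ coordinates. For generic points, all these determinants are nonzero.

*Claim.* If, for each $k\le d$, the determinant $\Delta_k$ is positive on every $k+1$ consecutive terms of $p_1,\dots,p_{d+2}$, then the sequence is an alternating chain.

We argue by induction on $d$, using the usual elimination step from total positivity. The case $d=0$ is trivial. For $d\ge1$, write $p_{j+1}-p_j=h_j(1,q_j)$, where $h_j>0$ and $q_j\in\mathbb R^{d-1}$. Subtracting consecutive rows gives, for $k\ge2$,

$$\Delta_k(p_j,\dots,p_{j+k})=h_j\cdots h_{j+k-1}\,\Delta_{k-1}(q_j,\dots,q_{j+k-1}).$$

Thus $q_1,\dots,q_{d+1}$ satisfies the hypothesis in dimension $d-1$. It is an alternating chain, say with weights $x'_1,\dots,x'_d$. Setting $x'_0=x'_{d+1}=0$ and summing by parts gives

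$$\sum_{k=1}^{d+1}(-1)^k(x'_{k-1}+x'_k)\,(1,q_k)=0 .$$

So (8) holds with $x_k=(x'_{k-1}+x'_k)/h_k>0$, which proves the claim.

Now list the given points in any order. Color each $(d+1)$-term subsequence by $d$ signs, the $k$-th being the sign of $\Delta_k$ on its first $k+1$ terms. If $\rho_r$ is large enough, Ramsey's theorem gives a monochromatic subsequence of length $2d+1$.

Any $k+1$ consecutive terms among its first $d+2$ can be extended by $d-k$ later terms. Hence each $\Delta_k$ has constant sign on these tuples. Reflecting coordinates successively makes all the signs positive, and reflections preserve (8). The claim now applies. ∎

**Lemma 5 (Choosing the nodes).** *Let $n\ge2$, let $y_1,\dots,y_n\in\mathbb R^r$, and let $x_1,\dots,x_{n-1}>0$. There are nodes $s_1<\dots<s_n$ and $\mu\ne0$ such that the curve of degree at most $n-1$ with $\gamma(s_j)=y_j$ has coefficient of $s^{n-1}$ equal to*

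$$\mu\sum_{k=1}^{n-1}(-1)^kx_k(y_{k+1}-y_k).$$

*Proof.* Put $g_k=s_{k+1}-s_k$ and normalize $\sum_kg_k=1$. For $a<b$, let $X_k[a,b]$ be $(-1)^{b-k-1}$ times the divided difference, at $s_a,\dots,s_b$, of the data $j\mapsto\mathbf 1_{j>k}$. Write $X_k=X_k[1,n]$.

The coefficient of $s^{n-1}$ is the divided difference of the data $y_j=y_1+\sum_k\mathbf 1_{j>k}(y_{k+1}-y_k)$. It therefore equals

$$\sum_k(-1)^{n-k-1}X_k\,(y_{k+1}-y_k).$$

It remains to choose $g$ so that $(X_k)_k$ is proportional to $(x_k)_k$.

We have $X_k[a,b]=0$ unless $a\le k<b$. The recursion for divided differences gives

$$X_k[k,k+1]=\frac1{g_k},\qquad X_k[a,b]=\frac{X_k[a+1,b]+X_k[a,b-1]}{s_b-s_a}\quad(b-a\ge2).$$

So $X_k$ is a nonempty sum of terms, each equal to $1/g_k$ times reciprocals of lengths $s_b-s_a\in[g_k,1]$. On the part of the closed simplex $\{g\ge0,\ \sum_k g_k=1\}$ where $g_k>0$, the function $h_k=1/X_k$ is therefore continuous and satisfies $0<h_k\le g_k$. It extends continuously by $0$ to the face $g_k=0$.

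The map $g\mapsto h(g)/\sum_kh_k(g)$ sends the simplex to itself and preserves the set of zero coordinates. Its straight-line homotopy to the identity preserves the boundary. The map thus has degree one and is onto.

Choose $g$ with $h(g)$ proportional to $(1/x_k)_k$. All its coordinates are positive, so it defines distinct nodes with the required property. ∎

**Review.** Lemmas 4 and 5 give interpolants whose leading coefficients lie in a prescribed plane, and Lemma 2 merges them. Lemmas 1 and 3 supply lower bounds.

### A.2 Proof of Theorem 1

**(a)** Put $m=\lceil K/2\rceil$ and take any $m$ lines $\gamma_i(s)=sv_i$. Choose distinct $c_i$ and a curve $b$ of degree at most $m-1$ with $b(c_i)=v_i$. By Lemma 2, curves of degree at most $2m-1\le K$ approach any finite subset of the union of these lines. Hence

$$\operatorname{dist}(y,Z_K)^2\le\sum_j\min_i\operatorname{dist}(y_j,\mathbb Rv_i)^2. \tag{9}$$

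Choose the $v_i$ independently and uniformly on the unit sphere of $\mathbb R^r$. Fix a unit vector $w$ and $u\in[0,1]$. The event $\operatorname{dist}(w,\mathbb Rv_i)\le u$ consists of two spherical caps, each of which projects onto an $(r-1)$-dimensional ball of radius $u$. Its probability is therefore at least

$$\frac{2\kappa_{r-1}u^{r-1}}{r\kappa_r}\ge\frac{u^{r-1}}r,$$

where we used $\kappa_r\le2\kappa_{r-1}$. It follows that

$$\mathbb E\min_i\operatorname{dist}(w,\mathbb Rv_i)^2\le\int_0^\infty2u\,e^{-mu^{r-1}/r}\,du=\Gamma\Big(1+\frac2{r-1}\Big)\Big(\frac rm\Big)^{2/(r-1)} .$$

Log-convexity gives $\Gamma(1+x)\le2^{x/2}$ for $0\le x\le2$. Since $m\ge K/2$ and $2\sqrt2<3$, the expectation is at most $(3r/K)^{2/(r-1)}$.

By homogeneity, some choice of lines makes the right side of (9) at most $(3r/K)^{2/(r-1)}\sum_j|y_j|^2$. Equation (3) now gives (4).

For the other two parts we apply Lemma 3 with $\beta\le\frac34$. In this range,

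$$\frac1{1-\beta}\le4,\qquad\frac\beta{1-\beta}-\frac1{r-1}=\frac{\beta-1/r}{(1-\beta)(1-1/r)}\le\frac{8(K+1)}n. \tag{10}$$

**(b)** Take $n=N$, $\eta=1/r$ and $R=\sqrt r$, and let $\Omega$ be the centered ball of radius $\sqrt r$. Then $\frac1r<\beta\le\frac3{2r}$.

Each of the three quantities

$$\frac{\nu}{\sqrt{2\pi e}},\qquad \frac1{1+\eta},\qquad \Big(\frac{\beta\eta}{16eR}\Big)^\beta$$

is at least $r^{-C_1/r}$ for an absolute $C_1$. For the first, this is Stirling's formula. By (10) and the assumption on $N$,

$$(K+1)^{-\beta/(1-\beta)}\ge e^{-4/r}(2K)^{-1/(r-1)} .$$

So (7) holds with $\varepsilon=r^{-C_2/r}K^{-1/(r-1)}$ for a large absolute $C_2$.

Let $\mathbf G^{(t)}$ be diagonal, with the $t$-th coordinates of the points from Lemma 3 as its entries. Then $V\le N$, while Lemmas 1 and 3 give $\mathcal E_K\ge N\varepsilon^2$. In particular $V\ge\mathcal E_K>0$.

**(c)** Take $n=\lfloor N/2\rfloor\ge4(K+1)\ln(K+2)$, $R=\eta=1$ and $\Omega=(-1,1)^r$. Then $\beta\le\frac34$ and $\nu=2$, and $(\beta/(16e))^\beta$ is bounded below by an absolute constant. By (10),

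$$(K+1)^{-\beta/(1-\beta)}\ge e^{-2}(2K)^{-1/(r-1)} .$$

So (7) holds with $\varepsilon=c_1K^{-1/(r-1)}$ for a small absolute $c_1>0$. Let $y_1,\dots,y_n$ be the resulting points.

Fix a matching with $n$ edges, leaving one node isolated if $N$ is odd. An edge of weight $w$ contributes the Laplacian block

$$\frac1{1+w}\begin{pmatrix}1&w\\w&1\end{pmatrix}.$$

Its eigenvectors $(1,\pm1)$ do not depend on $w$, and its eigenvalues are $1$ and $\frac{1-w}{1+w}$. At step $t$, choose the weight of edge $j$ so that the second eigenvalue is the $t$-th coordinate of $y_j$.

These Laplacians commute, their joint eigenvalues include $y_1,\dots,y_n$, and $0<V\le N$. Lemmas 1 and 3 give $\mathcal E_K\ge n\varepsilon^2\ge V\varepsilon^2/3$.

In both (b) and (c), Lemma 1 gives half the stated bound for any real basis with real eigenvalues. ∎

### A.3 Proof of Theorem 2

By (3), we have $K^*\le K$ whenever $Z_K$ is dense. For the upper bounds, it therefore suffices to approximate generic configurations $y\in(\mathbb R^r)^N$.

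**Upper bound in (5).** If $N<\rho_r$, the bound exceeds $N-1$, so assume $N\ge\rho_r$. Let $\pi:\mathbb R^r\to\mathbb R^{r-2}$ delete the last two coordinates. Let $\Pi=\ker\pi$, with basis $u_1,u_2$.

While at least $\rho_r$ points remain, use Lemma 4 to remove $r$ of them whose projections form an alternating chain. This produces

$$k=\lfloor(N-\rho_r)/r\rfloor+1$$

disjoint groups. Apply Lemma 5 to each group with the weights from (8). We obtain curves $\gamma_1,\dots,\gamma_k$ of degree at most $r-1$ through the groups. Their coefficients $v_i$ of $s^{r-1}$ satisfy $\pi v_i=0$, so they lie in $\Pi$.

Perturb the $v_i$ within $\Pi$ so that they are nonzero, pairwise nonparallel, and parallel to neither $u_1$ nor $u_2$. This moves the interpolated points arbitrarily little. Put

$$b(s)=\begin{cases}u_1+su_2,& r\text{ even},\\(1-s^2)u_1+2su_2,& r\text{ odd}.\end{cases}$$

For even $r$, each $v_i$ is a nonzero multiple of some $b(c_i)$. For odd $r$, each $v_i$ is a *positive* multiple of some $b(c_i)$, because $b(\tan(\varphi/2))$ is a positive multiple of $u_1\cos\varphi+u_2\sin\varphi$. In both cases the $c_i$ are distinct.

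Give each of the $N-kr$ remaining points $y_j$ its own node $c$, smaller than all of $c_1,\dots,c_k$, and the line $s\mapsto y_j+s\,b(c)$.

We apply Lemma 2 with $d_i=r-1$ for the groups and $d_i=1$ for these lines. For even $r$, all degrees are odd, so there is no sign condition. For odd $r$, each group has $\omega_i>0$: the other groups contribute even powers, and all nodes of the lines lie to its left. Thus $\lambda_i>0$, as required.

The glued curves approach all $N$ points, and their degree is at most

$$k(r-1)+(N-kr)+1+\delta_r=N-\lfloor(N-\rho_r)/r\rfloor+\delta_r .$$

**Bound (6).** Fix a nonzero $u\in\mathbb R^r$ and form $k=\lfloor N/(2r+2)\rfloor$ disjoint blocks of $2r+2$ points. Split one block into pairs, and join each pair by a line. Call the direction vectors $v_1,\dots,v_{r+1}$.

For generic points, $v_1,\dots,v_r$ is a basis, and the expansions $u=\sum_{i\le r}\alpha_iv_i$ and $v_{r+1}=\sum_{i\le r}\zeta_iv_i$ have nonzero coefficients. Moreover, the numbers $c_i=-\alpha_i/\zeta_i$ are distinct. Put $c_{r+1}=0$ and take the classical rational normal curve

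$$b(s)=\sum_{i\le r}\alpha_iv_i\prod_{j\le r,\ j\ne i}(s-c_j).$$

It has degree $r-1$ and leading coefficient $u$. For $i\le r$, the value $b(c_i)$ is a nonzero multiple of $v_i$. Also $b(0)=\prod_{j\le r}(-c_j)\,v_{r+1}$.

Lemma 2 therefore gives a curve of degree $2r$ passing arbitrarily close to the block, whose leading coefficient is a positive multiple of $u$. Do this for every block, and put a line with direction $u$ through each remaining point.

Apply Lemma 2 again with the constant curve $b=u$, placing the nodes of these lines to the left of the nodes of the blocks. The sign conditions hold as before. The total degree is at most $2rk+N-(2r+2)k=N-2k$.

**Lower bound in (5).** Suppose $K<N-\lceil(N-1)/r\rceil$. Equivalently,

$$r(K+1)+N-2<Nr. \tag{11}$$

Let $z\in Z_K$ with $z_1\ne z_2$. An affine change of parameter arranges $s_1=0$ and $s_2=1$. So $z$ lies in the image of a fixed polynomial map with $r(K+1)+N-2$ variables and $Nr$ coordinates.

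By (11), these coordinates satisfy a nonzero polynomial relation. Multiplying it by the first coordinate of $z_1-z_2$ gives a nonzero polynomial $F$ with

$$F(\gamma(s_1),\dots,\gamma(s_N))=0\qquad\text{whenever }\deg\gamma\le K. \tag{12}$$

This is a polynomial identity, so it also holds for complex nodes. It remains valid for each translate $F(z_1+a,\dots,z_N+a)$ with $a\in\mathbb R^r$.

Fix $y_1=(1,\dots,1)$, and let $y_2,\dots,y_N$ range over a small neighborhood of $0$. The translates of these configurations fill an open set. After translating $F$, we can therefore choose one with $F(y)\ne0$.

Take an orthonormal basis with $\mathbf u_1=N^{-1/2}(1,\dots,1)^\top$, and set

$$\mathbf G^{(t)}=\sum_j(y_j)_t\,\mathbf u_j\mathbf u_j^\top,\qquad t=1,\dots,r .$$

These matrices commute and have row sums $1$. Their entries are positive if the neighborhood is small. Each is then a Laplacian, with weights $\mathbf B=\mu\mathbf G^{(t)}-\mathbf I$ for large $\mu$.

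The configuration $y$ has positive distance from the complex zero set of $F$. By (12) and Lemma 1, the error is bounded away from zero over all real bases and all coefficients. In particular, $\mathcal E_K>0=J$.

**Exact reproduction.** Let $K\ge K^*$. Lemma 1, applied to diagonal families, shows that $Z_K$ is dense. It is also semialgebraic, by the Tarski–Seidenberg theorem. Its complement is thus a semialgebraic set with empty interior, and so has measure zero. If the joint eigenvalues of a commuting family lie in $Z_K$, then (2) gives error exactly zero. ∎

### A.4 Proof of Proposition 3

Take $\mathbf U$ optimal in (2), so that each $y_j\in[-1,1]^T$. Fix $j$. Starting from $I_1=[0,\pi]$, we construct nested intervals of the form

$$I_t=[l\pi/q^{t-1},(l+1)\pi/q^{t-1}],\qquad l\in\mathbb Z .$$

The function $\theta\mapsto\cos(q^{t-1}\theta)$ maps $I_t$ onto $[-1,1]$. Divide $I_t$ into $q$ equal closed intervals, and let $I_{t+1}$ be one on which this function takes the value $(y_j)_t$.

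Choose $\theta_j\in I_{T+1}$ and put $s_j=\cos\theta_j$. Since $I_{t+1}$ has length $\pi/q^t$,

$$|C_{q^{t-1}}(s_j)-(y_j)_t|=|\cos(q^{t-1}\theta_j)-(y_j)_t|\le\pi/q\qquad\text{for all } t .$$

Equation (2), with $\mathbf A=\mathbf U\operatorname{diag}(s_1,\dots,s_N)\mathbf U^\top$, gives the stated bound. ∎
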